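# THE COMPUTATIONAL COMPLEXITY OF INFERENCE IN QUANTILE INSTRUMENTAL VARIABLES MODELS WITH STRONG INSTRUMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Testing a composite hypothesis in a linear quantile IV model requires a global search over a discontinuous criterion. This paper asks whether inference is possible in time that is polynomial in the number of instruments when the instruments are strong.

Unless NP = RP, strong identification is not enough. There are encouragement designs with one binary treatment interacted with discrete covariates, any fixed positive rate of non-compliance below one half, and a strongly and globally identified parameter, in which no polynomial-time test can determine the sign of a treatment effect. The generalized method of moments determines it from a sample proportional to the number of instruments.

Identification is also not necessary. Suppose that the first stage is linear and well conditioned, its errors satisfy a conditional Poincaré inequality, and tail conditions hold. Then a polynomial-time procedure locates, to any fixed accuracy, every solution in a given ball at which the error density is bounded above and below. This yields tests with finite-sample error bounds against fixed alternatives. Under strong identification and smoothness, it yields an efficient estimator that needs no starting value. The polynomials that bound the time and the required sample size have large degrees.

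Key Words: Quantile regression, identification, global optimization, NP-hardness, finite-sample bounds

JEL Listing: C12, C26, C63

## 1. INTRODUCTION

Horowitz (2018) showed that a non-Studentized version of the statistic of Anderson and Rubin (1949) can be used in both mean and quantile instrumental variables (IV) models. His test has a finite-sample bound on the error in its rejection probability and does not assume identification. To test a hypothesis about part of the parameter vector, or to test the model's specification, one compares the statistic with its critical value at every parameter value that the hypothesis allows. In a linear quantile model, the statistic is a step function of the parameter. A search that stops at a poor local minimum can reject a true hypothesis, so the guarantee depends on a global search. Horowitz suggests that it usually suffices to examine the minimizer of the statistic, but finding that minimizer is also a global problem.

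This paper investigates when the search can be done, or replaced by any other procedure, in polynomial time. The question matters whenever there are many endogenous regressors, as there are when a treatment is interacted with covariates.

One line of earlier work develops tests for the quantile IV model of Chernozhukov and Hansen (2005) that are robust to weak identification. Examples are Chernozhukov and Hansen (2008), Jun (2008), and Andrews and Mikusheva (2016). Chernozhukov, Hansen, and Jansson (2009) give an exact test. Inference about one of many endogenous coefficients by these methods requires a search over the others.

A second line develops algorithms. These include grid search (Chernozhukov and Hansen 2006), quasi-Bayesian simulation (Chernozhukov and Hong 2003), smoothing (Kaplan and Sun 2017), mixed integer programming (Chen and Lee 2018), and fixed-point methods (Kaido and Wüthrich 2021). Chernozhukov, Hansen, and Wüthrich (2020) provide a review. We know of no guarantee that any of these reaches a global solution in polynomial time without a good starting value or a global restriction such as contraction.

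The closest work is Zhu (2018). He proves that minimizing the generalized method of moments (GMM) criterion is NP-hard for arbitrary data arrays. He notes that this does not settle the statistical problem, because data from a well identified model need not be of the worst kind. He also shows that, under strong identification, a few iterations turn any point in a fixed neighborhood of the true parameter into an efficient estimator. This leaves open whether that neighborhood can be found.

The results of this paper are as follows.

1. Unless NP = RP, the neighborhood cannot always be found in polynomial time. This is so with random samples, bounded outcomes, bounded densities, nearly perfect compliance, and strong global identification. The result applies to every test and estimator, not only to GMM (Theorem 4.1).

2. Suppose that the first stage is linear and well conditioned, its errors satisfy a conditional Poincaré inequality, and tail conditions hold. Then every bounded solution with a well behaved error density can be located to any fixed accuracy in polynomial time. Identification is not required, and the first-stage errors may have heteroskedasticity of unknown form (Theorem 3.1).

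3. Under the same conditions, there are polynomial-time versions of Horowitz's tests that detect fixed alternatives (Theorem 3.2). With strong identification and smoothness added, there is a polynomial-time estimator that is equivalent to efficient GMM in polynomially large samples (Theorem 3.3).

4. The hard designs satisfy every condition of Theorem 3.1 except the Poincaré inequality. Therefore, that condition cannot be dropped unless NP = RP.

Several tools come from other fields. The lower bound uses the probabilistically checkable proofs of Paradise (2021). Friggstad, Khodamoradi, and Salavatipour (2019) proposed proofs of this kind as a way to show that stable clustering problems are hard. The algorithm uses polynomial surrogates for a non-smooth loss, as in Kalai, Klivans, Mansour, and Servedio (2008), and the moment relaxation of Lasserre (2001). Lemma 6.2 adapts the use of Poincaré inequalities by Kothari and Steinhardt (2017) and Liu and Li (2022). Brandão and Harrow (2015) used matrix concentration to obtain small nets in another optimization problem.

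Section 2 gives the model and the search procedure. Section 3 gives the positive results, and Section 4 gives the negative one. Section 5 concludes. All proofs are in Section 6.

## 2. THE QUANTILE IV MODEL, HYPOTHESES, AND METHOD

### 2.1 *The Model and Hypotheses*

Fix $\tau\in(0,1)$. The model is

(2.1) $\quad Y=X'\theta+U;\qquad P(U\le 0\mid Z)=\tau,$

where $X\in\mathbb R^d$, $Z\in\mathbb R^q$, $q\ge\max(d,2)$, and $\theta$ belongs to a compact convex set $\Theta$. Any number of components of $X$ may be endogenous. A point of $\Theta$ that satisfies (2.1) is called a *solution*. The data are a random sample $\{Y_i,X_i,Z_i:i=1,\dots,n\}$. Define

$$\mu(\theta)=E\,Z[I(Y\le X'\theta)-\tau],$$

and let $\hat\mu(\theta)$ be its sample analog. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

The null hypothesis is that a set $\Theta_0$ contains a solution. Taking $\Theta_0=\Theta$ gives a specification test. Taking $\Theta_0=\{\theta\in\Theta:\vartheta=\vartheta_0\}$, where $\vartheta$ is a linear function of $\theta$, gives a test of a composite hypothesis.

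### 2.2 *Test Statistics and Computing Time*

Horowitz's statistic is $T_n(\theta)=n\|\hat\mu(\theta)\|^2$. His critical value $\hat c_\alpha(\theta)$ is the $1-\alpha$ quantile of the squared norm of a centered normal vector. The covariance matrix of this vector is the sample covariance matrix of $Z[I(Y\le X'\theta)-\tau]$. The test rejects if $T_n(\theta)>\hat c_\alpha(\theta)$ for all $\theta\in\Theta_0$.

A procedure runs in *polynomial time* if it is a randomized algorithm whose running time is bounded by a polynomial in $n$ and $q$. Real numbers are represented to polynomially many digits, and the exponentially small rounding errors are ignored. The equality NP = RP would mean that every problem in NP has a randomized polynomial-time algorithm. It is generally believed to be false.

### 2.3 *The Search Procedure*

In this section and Section 3, $\Theta=\{\theta:\|\theta\|\le K\}$ for a constant $K\ge2$. Let $\bar X$ be the first-stage fitted value of $X$, and define

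$$R(\theta)=Y-(X-\bar X)'\theta .$$

If $\theta^*$ is a solution, then $\bar X'\theta^*$ is the $\tau$ quantile of $R(\theta^*)$ conditional on $Z$. Hence $\theta^*$ could be recovered by a convex regression if the first few conditional moments of $R(\theta^*)$ were known. Exponentially many small balls are needed to cover $\Theta$. The key fact is that the corresponding conditional moments occupy a much smaller set, so they can be guessed at random.

Let $\varepsilon>0$ be the desired accuracy. The procedure uses a number $a>0$, an integer $k$, and a polynomial $p$ of degree at most $k$ that approximates $\rho_\tau(t)=t[\tau-I(t<0)]$. These depend only on $(\tau,K,\varepsilon)$. It also uses a number $\sigma$ of order $(\log q)^{-1/2}$. All are specified in the proof of Theorem 3.1. Put

$$\tau_*=\min(\tau,1-\tau),\qquad c_k(t)=\sum_{j=0}^k \frac{t^{2j}}{(2j)!}.$$

Let $\mathcal L$ be the set of linear functionals $L$ on polynomials in $\theta$ of degree at most $2k$ that satisfy

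$$L(1)=1,\qquad L(f^2)\ge0\ \text{ if }\deg f\le k,\qquad L[(1+\|\theta\|^2)^k]\le(1+K^2)^k .$$

This set is convex and contains evaluation at each point of $\Theta$. The steps are:

1. Regress $X$ on $Z$ in the first half of the sample to obtain $\hat\Pi$, and set $\bar X=\hat\Pi Z$. Let $\hat E$ denote the average over the second half.

2. Let $\bar H$ be the $k$-fold Kronecker power of $(1,\bar X')'$. Set $\hat\Gamma=\hat E\bar H\bar H'$ and $H=(I+\hat\Gamma)^{-1/2}\bar H$. For $L\in\mathcal L$, let $\hat A(L)$ be the vector that stacks $\hat E[H\,L(R^l)]$, $l=0,\dots,k$.

3. Draw a standard normal vector $g$. Find $\hat L$ that minimizes $\|\hat A(L)-\sigma g\|^2$ over $\mathcal L$.

4. Find $\hat\eta$ that minimizes $\hat\ell(\hat L,\eta)$, where $\hat\ell(L,\eta)=\hat E\,L[p(R-\bar X'\eta)]$, over
$$\mathcal D=\{\eta\in\Theta:\hat E\,c_k(2a\bar X'\eta)\le1+2/\tau_*\}.$$

5. Repeat steps 3 and 4 polynomially many times, and output the list of the points $\hat\eta$.

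The problems in steps 3 and 4 are convex and need to be solved only to a fixed accuracy.

## 3. MAIN RESULT FOR FIRST STAGES WITH CONCENTRATED ERRORS

<u>Assumption 1</u>:

(i) The eigenvalues of $\Omega=EZZ'$ are in $[1/K,K]$. Also, $E\exp(\|Z\|/q^K)\le2$ and $E\exp(|Y|/K)\le2$.

(ii) $E(X\mid Z)=\Pi Z$ for an unknown matrix $\Pi$ whose $d$ singular values are in $[1/K,K]$.

(iii) Let $G\sim N(0,I_d)$ be independent of $(Y,X,Z)$. Almost surely, for all smooth functions $h$,

$$\mathrm{Var}[h(X+G)\mid Z]\le K\,E[\|\nabla h(X+G)\|^2\mid Z].$$

A solution $\theta^*$ is called *regular* if, conditional on $Z$, $Y-X'\theta^*$ has a density on $[-1/K,1/K]$ with values in $[1/K,K]$.

Part (i) permits continuous instruments and rescaled dummy variables. Part (ii) says that the instruments are strong in the usual first-stage sense. Part (iii) is a Poincaré inequality for the first-stage error, weakened by adding $G$. It holds if $X$ is conditionally normal with a covariance matrix of bounded norm that depends on $Z$ in any way. It also holds if the components of the error are bounded and conditionally independent, as with many binary treatments (Bardet, Gozlan, Malrieu, and Zitt 2018). Exogenous regressors have no first-stage error and are allowed.

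Assumption 1 does not restrict the dependence between $Y$ and the first-stage error, and it does not imply identification. For example, a single variable stratum of the kind constructed in Section 6.2 satisfies it for some $K$ and has two regular solutions.

<u>Theorem 3.1</u>: Fix $\tau$, $K$, and $\varepsilon>0$. There are a choice of the tuning constants and a constant $C=C(\tau,K,\varepsilon)$ such that the following holds for all $d$, $q$, and distributions satisfying Assumption 1. The procedure of Section 2.3 runs in time at most $(nq)^C$ and outputs at most $q^C\log n$ points of $\Theta$. With probability at least $1-q^C/n$, every regular solution is within distance $\varepsilon$ of one of these points. ∎

The list can replace the global search in Horowitz's test, at the price of a larger critical value.

<u>Theorem 3.2</u>: Let Assumption 1 hold, let $\Theta_0$ be nonempty and as in Section 2.1, and fix $\Delta>0$. Run the procedure with a sufficiently small $\varepsilon=\varepsilon(K,\Delta)$, and project each point of the list onto $\Theta_0$. Reject if $T_n>n\Delta^2/4$ at all the projected points. This test runs in polynomial time. For a constant $C=C(\tau,K,\Delta)$:

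(i) If $\Theta_0$ contains a regular solution, the test rejects with probability at most $q^C/n$.

(ii) If $\|\mu(\theta)\|\ge\Delta$ for all $\theta\in\Theta_0$, the test rejects with probability at least $1-q^C/n$. ∎

Theorem 3.2 concerns fixed alternatives. Inference at the rate $n^{-1/2}$ is obtained under the following additional conditions.

<u>Assumption 2</u>:

(i) There is a regular solution $\theta^*$ in the interior of $\Theta$, and $\|\mu(\theta)\|\ge K^{-1}\min(\|\theta-\theta^*\|,1)$ on $\Theta$.

(ii) Conditional on $(X,Z)$, $Y$ has a density that is bounded by $K$ and is $K$-Lipschitz.

(iii) $E(v'X)^4\le K$ for all unit vectors $v$.

Let $J$ be the Jacobian of $\mu$ at $\theta^*$, and define $\Lambda=(J'\Omega^{-1}J)^{-1}J'\Omega^{-1}$.

<u>Theorem 3.3</u>: There are a constant $C=C(\tau,K)$ and a polynomial-time estimator $\hat\theta$ such that, under Assumptions 1 and 2,

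$$\|\hat\theta-\theta^*+\Lambda\hat\mu(\theta^*)\|=o_p(n^{-1/2})$$

along every sequence of models with $q^C/n\to0$. ∎

This is the first-order expansion of the optimally weighted GMM estimator with instruments $Z$.

## 4. STRONG IDENTIFICATION DOES NOT SUFFICE

Fix a non-compliance rate $\nu\in(0,1/2)$. A distribution is called an *encouragement design* with constant $K$ if it has the following properties.

1. A stratum $S$ is uniformly distributed on $q/2$ values. The covariate vector $W\in\{-1,0,1\}^{d/2}$ is a function of $S$ and has at most $K$ nonzero components. The matrix $EWW'$ is nonsingular, and $P(W=e_1)\ge1/K$, where $e_j$ is the $j$'th unit vector.

2. The encouragement $B\in\{0,1\}$ is a fair coin that is independent of $S$. The treatment $D\in\{0,1\}$ satisfies $P(D=B\mid S,B)=1-\nu$.

3. $X=((1-D)W',DW')'$, $\theta=(\beta_0',\beta_1')'$, and $\Theta=[-1,2]^d$. The instrument $Z$ is $q^{1/2}$ times the vector of indicators of the $q$ values of $(S,B)$.

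4. $|Y|\le K$. Conditional on $(S,B,D)$, $Y$ has a density bounded by $K$. The density is linear and at least $1/K$ on an interval that contains $[X'\theta-1,X'\theta+1]$ for every $\theta\in\Theta$.

Define $\|v\|_X^2=E(X'v)^2$. A direct calculation gives

(4.1) $\quad E[E(X\mid Z)'v]^2\ge(1-2\nu)^2\|v\|_X^2\quad$ for all $v$.

Thus the first stage is nearly perfect when $\nu$ is small. The parameter of interest is $\vartheta=e_1'(\beta_1-\beta_0)$. It is the quantile treatment effect in a group that contains at least the fraction $1/K$ of the population.

Let $\mathcal H_+$ and $\mathcal H_-$ be the sets of encouragement designs that have a solution $\theta^*$ in the interior of $\Theta$, with $\vartheta=1$ and $\vartheta=-1$ respectively, and that satisfy

(4.2) $\quad\|\mu(\theta)\|^2\ge K^{-1}\|\theta-\theta^*\|_X^2\quad$ for all $\theta\in\Theta$.

Inequality (4.2) is strong global identification. Let $\mathcal H_\emptyset$ be the set of encouragement designs with $\|\mu(\theta)\|^2\ge1/K$ on $\Theta$. These designs are misspecified by a fixed margin.

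<u>Theorem 4.1</u>: Let $\tau\in(0,1)$ and $\nu\in(0,1/2)$ be rational. There is a constant $K$ for which the following hold.

(i) On $\mathcal H_+\cup\mathcal H_-$, a minimizer $\hat\theta$ of $T_n$ over $\Theta$ satisfies $E\|\hat\theta-\theta^*\|_X^2\le Cq/n$. Horowitz's level $\alpha$ test of $\vartheta=-1$ on $\mathcal H_+$, and his specification test on $\mathcal H_\emptyset$, reject with probability at least $1-Cq/n$. The constant $C$ depends only on $(K,\alpha)$.

(ii) Let $n=n(q)$ be any polynomial, and let $\alpha<\alpha'$. Suppose that, for all large $q$, a polynomial-time test rejects with probability at most $\alpha$ throughout $\mathcal H_-$ and at least $\alpha'$ throughout $\mathcal H_+$. Then NP = RP. The same is true with $\mathcal H_\emptyset$ in place of $\mathcal H_+$.

(iii) If some algorithm has the properties stated in Theorem 3.1 without Assumption 1(iii), then NP = RP. ∎

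The test in part (ii) has to control its size only on strongly identified designs. Part (ii) also covers estimation. Unless NP = RP, no polynomial-time estimator using polynomially many observations satisfies $|\hat\vartheta-\vartheta|<1$ with probability at least $2/3$ throughout $\mathcal H_+\cup\mathcal H_-$.

The source of the difficulty is simple. Within one stratum, the two moment equations can have two well separated solutions. Linearity in the covariates determines which one is correct in each stratum, but making these choices consistently is a satisfiability problem. The designs do not satisfy a no-defiers condition, and model (2.1) does not impose one.

## 5. CONCLUSIONS

With strong instruments, identification is not necessary for polynomial-time inference in the linear quantile IV model, and it is not sufficient unless NP = RP. A concentration condition on the first-stage errors separates the designs treated in Section 3 from those in Section 4. Interacting one treatment with many covariates can violate this condition and make inference intractable.

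The results have three limitations. The exponent in Theorem 3.1 is large, so the procedure establishes tractability and is not offered as practical software. The hard designs are worst cases and have sparse discrete covariates. We have not determined the complexity when a treatment is interacted with light-tailed covariates. Finally, without identification our polynomial-time test is shown to detect only fixed alternatives.

## 6. APPENDIX: PROOFS OF THEOREMS

The letter $C$ denotes constants that do not depend on $d$, $q$, $n$, or the distribution. We use two standard inequalities.

First, let $\mathcal C$ be a class of sets with Vapnik-Chervonenkis dimension at most $v\ge1$, let $\xi$ be a function of one observation, and let $E_n$ denote the sample average. Then (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1)

(6.1) $\quad E\sup_{A\in\mathcal C}|(E_n-E)\xi I_A|^2\le CvE\xi^2/n .$

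Second, let $B_i$ be symmetric $m\times m$ matrices and $g_i$ be independent $N(0,1)$ variables. Then (Tropp 2015, Theorem 4.1.1)

(6.2) $\quad E\big\|\sum_i g_iB_i\big\|\le\big[2\big\|\sum_iB_i^2\big\|\log(2m)\big]^{1/2}.$

### 6.1 *Proofs of Theorems 3.1-3.3*

<u>Lemma 6.1</u>: For any $a,\delta>0$, there are an integer $k\ge2$ and a polynomial $p$ of degree at most $k$ such that $p''$ is the square of a polynomial and $|p(t)-\rho_\tau(t)|\le\delta c_k(at)$ for all $t$.

<u>Proof</u>: Let $s_0$ be continuous and supported on $[-\delta/4,\delta/4]$, with $\int s_0^2=1$. The convolution $\rho=\rho_\tau*s_0^2$ satisfies $\rho''=s_0^2$ and $|\rho-\rho_\tau|\le\delta/4$.

Functions of the form $s(t)e^{-a|t|/2}$, with $s$ a polynomial, are dense in $C_0(\mathbb R)$. To see this, let $\lambda$ be a finite signed measure that annihilates them. The Fourier transform of $e^{-a|t|/2}d\lambda$ is analytic in a strip and all its derivatives vanish at 0, so $\lambda=0$.

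Thus, for any $\delta'\in(0,1)$, there is a polynomial $s$ with $|s-s_0|\le\delta'e^{a|t|/2}$. It satisfies $|s^2-s_0^2|\le\delta'(1+2\sup|s_0|)e^{a|t|}$. Define $p$ by $p''=s^2$, $p(0)=\rho(0)$, and $p'(0)=\rho'(0)$. Integrating twice shows that $|p-\rho_\tau|\le(\delta/2)\cosh(at)$ if $\delta'$ is small.

If $k_0\ge\max(\deg p,2)$, then $|p-\rho_\tau|\le\delta c_{k_0}(at)$ outside a compact interval. On that interval, $c_k(at)\ge\cosh(at)/2$ for all large $k\ge k_0$. Q.E.D.

Let $w_j(\theta)$ be the $j$-fold Kronecker power of $(1,\theta')'$.

<u>Lemma 6.2</u>: Let $Y$ be a random variable with $EY^{2k}<\infty$, let $V$ be a random $d$-vector, and let $G\sim N(0,I_d)$ be independent of $(Y,V)$. Suppose that $\tilde V=V+G$ satisfies the Poincaré inequality with constant $K$. For each $l\le k$ there is a symmetric matrix $A_l$ such that $E(Y-V'\theta)^l=w_k(\theta)'A_lw_k(\theta)$ for all $\theta$, and

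$$\|A_l\|\le C(k,K)(1+\|EV\|)^k(1+EY^{2k})^{1/2}.$$

<u>Proof</u>: For a polynomial $f$, let $N_j(f)$ be the smallest norm of a matrix $A$ with $f=w_j'Aw_j$. Symmetrizing $A$ does not increase its norm. Taking Kronecker products gives $N_{i+j}(fh)\le N_i(f)N_j(h)$, and taking $h=1$ gives $N_{i+1}(f)\le N_i(f)$. If $f=(\theta^{\otimes i})'B\theta^{\otimes j}$, then $N_{i+j}(f)\le\|B\|$, because $\theta^{\otimes i}$ and $\theta^{\otimes j}$ are subvectors of $w_{i+j}$.

Define symmetric tensors $P_j(v)$, regarded as vectors, by the power series identity

$$e^{v'\theta}=\big(Ee^{\tilde V'\theta}\big)\sum_{j\ge0}P_j(v)'\theta^{\otimes j}/j!.$$

Then $P_0=1$, and taking expectations shows that $EP_j(\tilde V)=0$ for $j\ge1$. Let $T$ be a symmetric tensor with slices $T_1,\dots,T_d$. Differentiating the identity gives $\partial[T'P_j(v)]/\partial v_i=jT_i'P_{j-1}(v)$. The Poincaré inequality and induction therefore give

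(6.3) $\quad E[T'P_j(\tilde V)]^2\le K^j(j!)^2\|T\|^2.$

This extends to all $T$ by symmetrization.

Put $m_b(\theta)=E(\tilde V'\theta)^b$. The terms of degree $b$ in the identity are

(6.4) $\quad(v'\theta)^b=\sum_{j=0}^b\binom bj\,[P_j(v)'\theta^{\otimes j}]\,m_{b-j}(\theta).$

Set $v=\tilde V$, multiply by $\tilde V'\theta$, and take expectations. This gives

$$m_{b+1}(\theta)=\sum_{j=0}^b\binom bj\,(\theta'B_j\theta^{\otimes j})\,m_{b-j}(\theta),\qquad B_j=E[\tilde VP_j(\tilde V)'].$$

For a unit vector $u$, $E(u'\tilde V)^2\le K+\|EV\|^2$. Hence (6.3) and the Cauchy-Schwarz inequality give $\|B_j\|\le C(1+\|EV\|)$. By induction, $N_b(m_b)\le C(1+\|EV\|)^b$.

Inequality (6.3) also gives $\|E[Y^iP_j(\tilde V)]\|\le C(EY^{2i})^{1/2}$. Multiplying (6.4) by $Y^i$ and taking expectations yields

$$N_b\big(E[Y^i(\tilde V'\theta)^b]\big)\le C(1+\|EV\|)^b(EY^{2i})^{1/2}.$$

Finally, $E[Y^ie^{V'\theta}]=e^{-\|\theta\|^2/2}E[Y^ie^{\tilde V'\theta}]$ as power series. So $E[Y^i(V'\theta)^b]$ is a fixed linear combination of the polynomials $\|\theta\|^{2j}E[Y^i(\tilde V'\theta)^{b-2j}]$, $j\le b/2$. Since $N_2(\|\theta\|^2)\le1$, it obeys the same bound. The binomial theorem completes the proof. Q.E.D.

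<u>Lemma 6.3</u>: Let $\mathcal S\subset\mathbb R^N$ be compact, and let $g\sim N(0,I_N)$. Suppose that $\|x\|\le b$ on $\mathcal S$ and $E\sup_{x\in\mathcal S}|g'x|\le\omega$. Fix $\gamma>0$ and set $\sigma=\gamma^2/(16\omega)$. Let $\hat x(y)\in\mathcal S$ minimize $\|x-y\|^2$ over $\mathcal S$ to within $\gamma^2/2$. Then for every $x\in\mathcal S$,

$$P[\|\hat x(\sigma g)-x\|\le\gamma]\ge\tfrac14\exp(-256b^2\omega^2/\gamma^4).$$

<u>Proof</u>: If $y=x+\sigma g$, then

$$\|\hat x(y)-x\|^2\le2\sigma g'[\hat x(y)-x]+\gamma^2/2\le4\sigma\sup_{z\in\mathcal S}|g'z|+\gamma^2/2 .$$

By Markov's inequality, the set $F=\{y:\|\hat x(y)-x\|\le\gamma\}$ has probability at least $1/2$ under $N(x,\sigma^2I)$. The likelihood ratio of this distribution to $N(0,\sigma^2I)$ has second moment $\exp(\|x\|^2/\sigma^2)$. The Cauchy-Schwarz inequality gives $1/4\le P(\sigma g\in F)\exp(b^2/\sigma^2)$. Q.E.D.

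<u>Proof of Theorem 3.1</u>: In this proof, $C_0$ denotes constants that depend only on $(\tau,K)$.

*The first stage.* Each moment of fixed order of $(Y,X,Z)$ is bounded by a power of $q$. By Chebyshev's inequality, $\|\hat\Pi-\Pi\|\le q^{-K}/(2K)$ with probability at least $1-q^C/n$. Condition on such a $\hat\Pi$, and put $V=X-\bar X$. Then

$$E\bar X\bar X'\succeq I/(4K^3),\qquad E\exp\|E(V\mid Z)\|\le2,$$

and $V+G$ satisfies the conditional Poincaré inequality.

That inequality implies that centered linear functions of $V+G$ have exponential tails, with constants depending only on $K$ (Gromov and Milman 1983). Jensen's inequality transfers the exponential moment bound to $V$. Therefore, we can choose $a=a(K)>0$ so that

(6.5) $\quad E\cosh[2aR(\theta)]\le2\quad$ for all $\theta\in\Theta$.

If $\theta^*$ is a solution, then $P[R(\theta^*)\le\bar X'\theta^*\mid Z]=\tau$. Hence $P[|R(\theta^*)|\ge|\bar X'\theta^*|\mid Z]\ge\tau_*$, and

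(6.6) $\quad E\cosh(2a\bar X'\theta^*)\le2/\tau_* .$

*Sampling error.* Let $\delta\in(0,1)$ be a constant to be chosen below, and take $p$ and $k$ from Lemma 6.1. For $L\in\mathcal L$, the matrix $M_L=L(w_kw_k')$ is positive semidefinite and has trace at most $(1+K^2)^k$. In particular, the values of $L$ on monomials are bounded.

Let $A(L)$ stack the vectors $(I+\hat\Gamma)^{-1/2}E[\bar HL(R^l)]$, and let $N\le q^C$ be its dimension. For any fixed $C_1$, all second-half sample moments of $(Y,V,\bar X)$ of order at most $2k$ are within $q^{-C_1}$ of their expectations with probability at least $1-q^C/n$. If $C_1$ is large enough, this event implies the following.

(a) $E\bar H\bar H'\preceq I+\hat\Gamma$.

(b) $\|\hat A(L)-A(L)\|\le N^{-1/2}$ for all $L\in\mathcal L$.

(c) For all $\theta,\eta\in\Theta$, the sample averages of $p[R(\theta)-\bar X'\eta]$ and $c_k(2a\bar X'\eta)$ are within $\delta$ of their expectations.

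Fix data for which these hold. From now on $\hat\Gamma$ is treated as a constant. By (6.6) and (c), $\mathcal D$ contains every solution. Also, $Ec_k(2a\bar X'\eta)\le C_0$ on $\mathcal D$.

*The size of $\hat A(\mathcal L)$.* Apply Lemma 6.2 conditional on $Z$. It gives

$$E[R(\theta)^l\mid Z]=w_k'A_l(Z)w_k,\qquad E\|A_l(Z)\|^2\le C .$$

The construction is explicit, so $A_l(Z)$ is measurable. The components of $A(L)$ are $\mathrm{tr}(B_{li}M_L)$, where $B_{li}=E[H_iA_l(Z)]$ and $H_i$ is the $i$'th component of $H$.

By (a), $EHH'\preceq I$. Hence $\|E(H\xi)\|^2\le E\xi^2$ for every scalar $\xi$. Taking $\xi=\mathrm{tr}[A_l(Z)M_L]$ gives $\|A(L)\|\le C$. Taking $\xi$ to be each component of $A_l(Z)u$, for a unit vector $u$, gives

$$u'\Big(\sum_iB_{li}^2\Big)u=\sum_i\|B_{li}u\|^2\le E\|A_l(Z)u\|^2\le C .$$

The matrices have $(d+1)^k$ rows. Therefore, (6.2) and (b) yield

(6.7) $\quad\sup_{L}\|\hat A(L)\|\le C,\qquad E_g\sup_{L}|g'\hat A(L)|\le C\,E_g\big\|\sum_{l,i}g_{li}B_{li}\big\|+1\le C(\log q)^{1/2}.$

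*Recovering a solution.* For $j\le k$, we have $(\bar X'\eta)^j=\phi_j'\bar H$ for a vector $\phi_j$ of norm $\|\eta\|^j$. Thus $(\bar X'\eta)^j=\psi_j'H$, where $\psi_j=(I+\hat\Gamma)^{1/2}\phi_j$. For $\eta\in\mathcal D$,

$$\|\psi_j\|^2=\|\eta\|^{2j}+\hat E(\bar X'\eta)^{2j}\le C .$$

Expand $p(R-\bar X'\eta)$ in powers of $R$ and $\bar X'\eta$. It follows that there is a constant $C_2$ such that

(6.8) $\quad|\hat\ell(L,\eta)-\hat\ell(L',\eta)|\le C_2\|\hat A(L)-\hat A(L')\|\quad$ for all $L,L'\in\mathcal L$ and $\eta\in\mathcal D$.

Set $\gamma=\delta/C_2$. Take $\sigma$ from Lemma 6.3, with $\omega$ equal to the last bound in (6.7). Solve step 3 to accuracy $\gamma^2/2$ and step 4 to accuracy $\delta$.

Let $\theta^*$ be a regular solution, and let $L^*$ be evaluation at $\theta^*$. By Lemma 6.3, one draw of $g$ gives

(6.9) $\quad\|\hat A(\hat L)-\hat A(L^*)\|\le\gamma$

with probability at least $q^{-C}$.

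Define $\ell(\eta)=E\rho_\tau[R(\theta^*)-\bar X'\eta]$. The function $c_k$ is even and convex, so $c_k(a(x-y))\le[c_k(2ax)+c_k(2ay)]/2$. Lemma 6.1, (6.5), and (c) then give $|\hat\ell(L^*,\eta)-\ell(\eta)|\le C_0\delta$ on $\mathcal D$. Together with (6.8), this shows that (6.9) implies

$$\ell(\hat\eta)-\ell(\theta^*)\le C_0\delta .$$

Put $\xi=\bar X'(\hat\eta-\theta^*)$, with $\hat\eta$ held fixed. Let $F(\cdot\mid Z)$ be the conditional distribution function of $U=Y-X'\theta^*$. Since $R(\theta^*)-\bar X'\hat\eta=U-\xi$, regularity gives

$$\ell(\hat\eta)-\ell(\theta^*)=E\int_0^\xi[F(t\mid Z)-\tau]\,dt\ge\frac1{2K}E\min(\xi^2,K^{-2}).$$

Both $\hat\eta$ and $\theta^*$ are in $\mathcal D$ and $k\ge2$, so $E\xi^4\le C_0$. For every $T\ge1$,

$$\xi^2\le K^2T^2\min(\xi^2,K^{-2})+\xi^4/T^2 .$$

Taking $T=\delta^{-1/4}$ gives $\|\hat\eta-\theta^*\|^2\le4K^3E\xi^2\le C_0\delta^{1/2}$. Choose $\delta$ so that the last quantity is at most $\varepsilon^2/4$.

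*Repetition and time.* A maximal $\varepsilon/2$-separated set of regular solutions has at most $(1+4K/\varepsilon)^d$ points. Each draw comes within $\varepsilon/2$ of a given one of them with probability at least $q^{-C}$. Increase $C$ and make $q^C\log n$ draws. With probability at least $1-1/n$, every point of the separated set is within $\varepsilon/2$ of the list. This proves the covering statement.

Step 3 minimizes a convex quadratic function subject to a semidefinite constraint and linear constraints of polynomial size. In step 4, $\mathcal D$ is convex. The Hessian of the objective is $\hat E\{\hat L[p''(R-\bar X'\eta)]\bar X\bar X'\}$, which is positive semidefinite because $p''$ is a square.

Both feasible sets are bounded and contain balls of radius $q^{-C}$. For $\mathcal D$ the center is 0. For $\mathcal L$, within the hyperplane $L(1)=1$, the center is integration against $N(0,I/(Cd))$. The ellipsoid method therefore attains the required accuracies in polynomial time (Grötschel, Lovász, and Schrijver 1988). For other data, the procedure is stopped when the time limit is reached. Q.E.D.

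<u>Proof of Theorem 3.2</u>: Define $\delta_n=\sup_\theta\|\hat\mu(\theta)-\mu(\theta)\|$, where the supremum is over $\mathbb R^d$. Apply (6.1) to each component, with $\mathcal C$ the class of half-spaces. This gives $E\delta_n^2\le Cq^2/n$. Hence $\delta_n\le\Delta/4$ with probability at least $1-q^C/n$, which proves (ii).

For (i), projection onto $\Theta_0$ does not increase the distance to a regular solution $\theta^*\in\Theta_0$. By Theorem 3.1, with probability at least $1-q^C/n$ some projected point has the form $\theta^*+v$ with $\|v\|\le\varepsilon$. Assumption 1 gives $E(X'v)^2\le C\varepsilon^2$. For $0<t\le1/K$,

$$\|\mu(\theta^*+v)\|^2\le K\,P(|U|\le|X'v|)\le K(2Kt+C\varepsilon^2/t^2).$$

Choose $t$ and then $\varepsilon$ so that this is at most $\Delta^2/16$. If also $\delta_n\le\Delta/4$, then $T_n(\theta^*+v)\le n\Delta^2/4$. Q.E.D.

<u>Proof of Theorem 3.3</u>: The refinement below is a version of the iteration of Zhu (2018).

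By Assumption 2(ii)-(iii) and the Cauchy-Schwarz inequality, the Jacobian $J(\theta)=E[f(X'\theta\mid X,Z)ZX']$ is bounded and Lipschitz in operator norm. Here $f$ is the conditional density of $Y$. By Assumption 2(i), the singular values of $J$ are at least $1/K$.

Run the procedure with a small constant $\varepsilon$, and let $\theta_0$ minimize $T_n$ over the list. With probability approaching 1, $\|\mu(\theta_0)\|\le C\varepsilon+2\delta_n$, and so $\|\theta_0-\theta^*\|\le C\varepsilon$.

Let $\hat J(\theta)$ have columns $[\hat\mu(\theta+he_j)-\hat\mu(\theta)]/h$, where $h=n^{-1/4}$. Let $\hat\Omega=E_nZZ'$. Then

$$\zeta_n:=\sup_\theta\|\hat J(\theta)-J(\theta)\|+\|\hat\Omega-\Omega\|\le d^{1/2}(Ch+2\delta_n/h)+\|\hat\Omega-\Omega\|=O_p(q^Cn^{-1/4}).$$

Define $\hat\Lambda(\theta)$ as $\Lambda$ is defined, but with $\hat J(\theta)$ and $\hat\Omega$. Iterate

$$\theta_{t+1}=\theta_t-\hat\Lambda(\theta_t)\hat\mu(\theta_t),$$

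and put $v_t=\theta_t-\theta^*$. While $\|v_t\|$ and $\zeta_n$ are small, $\|\hat\Lambda(\theta_t)-\Lambda\|\le C(\|v_t\|+\zeta_n)$. Since $\Lambda J=I$,

$$\|v_{t+1}\|\le C\|v_t\|(\|v_t\|+\zeta_n)+C\delta_n\le\|v_t\|/2+C\delta_n .$$

After $t=\lceil\log_2n\rceil$ steps, $\|v_t\|=O_p(qn^{-1/2})$.

Now apply (6.1) with $\xi=Z_jI(|U|\le r\|X\|)$. The bound on $f$ gives $E\xi^2\le q^Cr$. Hence

$$E\sup_{\|v\|\le r}\|(\hat\mu-\mu)(\theta^*+v)-\hat\mu(\theta^*)\|^2\le q^Cr/n .$$

It follows that $\hat\mu(\theta_t)=\hat\mu(\theta^*)+Jv_t+O_p(q^Cn^{-3/4})$. One more step gives $v_{t+1}=-\Lambda\hat\mu(\theta^*)+O_p(q^Cn^{-3/4})$. Take $\hat\theta=\theta_{t+1}$, and enlarge the constant in the theorem as needed. Q.E.D.

### 6.2 *Proof of Theorem 4.1*

We use two results from complexity theory.

The first is the theorem of Paradise (2021) that NP has smooth, strong, canonical probabilistically checkable proofs. Listing the random strings of the verifier puts it in the following form. There are constants $k_0\ge1$ and $c_0\in(0,1]$ and a polynomial-time map from a Boolean formula $\phi$ to a list of constraints on Boolean variables $y_1,\dots,y_m$. Each constraint reads $k_0$ variables, and the list has these properties.

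(P1) Each variable is read by at least one constraint and by at most the fraction $k_0/m$ of them.

(P2) The assignments that satisfy all constraints are in one-to-one correspondence with the satisfying assignments of $\phi$.

(P3) Every $y$ violates at least the fraction $c_0\,\mathrm{dist}(y)$ of the constraints. Here $\mathrm{dist}(y)$ is the fraction of coordinates in which $y$ differs from the nearest assignment that satisfies all constraints. It equals 1 if there is no such assignment.

The second is due to Valiant and Vazirani (1986). If a randomized polynomial-time algorithm distinguishes formulas with exactly one satisfying assignment from unsatisfiable formulas, then NP = RP.

For a list of constraints, let $v(x)$ be the fraction that $x$ violates. Let $\varrho(x,x')$ be the fraction that read a variable at which $x$ and $x'$ differ.

<u>Lemma 6.4</u>: There are constants $k_1$ and $c_1>0$ and a polynomial-time map from pairs of formulas $(\phi_0,\phi_1)$ to lists of constraints with the following properties. Each constraint reads $k_1$ variables, one of which is $x_1$, and each variable is read by some constraint. Moreover:

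(i) If $\phi_j$ has exactly one satisfying assignment and $\phi_{1-j}$ has none, then there is $x^*$ with $x_1^*=j$, $v(x^*)=0$, and $v(x)\ge c_1\varrho(x,x^*)$ for all $x$.

(ii) If both formulas are unsatisfiable, then $v(x)\ge c_1$ for all $x$.

<u>Proof</u>: Form Paradise's lists for $\phi_0$ and $\phi_1$ on disjoint sets of variables $y^0$ and $y^1$. Put $x=(x_1,y^0,y^1)$. For each pair consisting of one constraint from each list, create a constraint that reads $x_1$ and the variables of both members. It holds if the member from list $x_1$ is satisfied and all variables read by the other member are zero.

If $\phi_{x_1}$ is unsatisfiable, then $v(x)\ge c_0$ by (P3). This covers (ii), and it covers (i) when $x_1\ne j$.

In case (i), let $x^*$ have $x_1^*=j$, $y^{1-j}=0$, and $y^j$ equal to the unique assignment given by (P2). Suppose that $x_1=j$. By (P1) and (P3), the fraction of constraints that read an incorrect component of $y^j$ is at most $k_0\,\mathrm{dist}(y^j)\le k_0v(x)/c_0$. Every constraint that reads a nonzero component of $y^{1-j}$ is violated. Thus $\varrho(x,x^*)\le(1+k_0/c_0)v(x)$. Take $c_1=c_0/(c_0+k_0)$. Q.E.D.

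<u>Lemma 6.5</u>: There are a constant $K=K(\tau,\nu)$ and a polynomial-time map from $(\phi_0,\phi_1)$ to an encouragement design that can be sampled in polynomial time. In case (i) of Lemma 6.4, the design is in $\mathcal H_-$ if $j=0$ and in $\mathcal H_+$ if $j=1$. In case (ii), it is in $\mathcal H_\emptyset$.

<u>Proof</u>: *Linear equations.* Suppose that constraint $r$ reads $x_{j_1},\dots,x_{j_{k_1}}$ and accepts the set of patterns $\mathcal A_r\subset\{0,1\}^{k_1}$. Introduce Boolean variables $u_{rs}$, $s\in\{0,1\}^{k_1}$, and the equations

(6.10) $\quad\sum_su_{rs}=1,\qquad\sum_{s\notin\mathcal A_r}u_{rs}=0,\qquad\sum_ss_lu_{rs}-x_{j_l}=0\quad(l=1,\dots,k_1).$

A Boolean point satisfies (6.10) if and only if $x$ satisfies constraint $r$ and $u_r$ is the indicator of the pattern that the constraint reads. Index the components of $W$, $\beta_0$, and $\beta_1$ by the variables $b=(x,u)$, with $x_1$ first.

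*Strata.* Constraint $r$ contributes a block of $2^{k_1}+2k_1+2$ strata of two kinds.

- For each of its $k_1+2^{k_1}$ variables $b_j$, there is a *variable stratum* with $W=e_j$.
- For each equation $w'b=c$ in (6.10), there is an *equation stratum* with $W=w$.

All strata are equally likely. Every block contains a stratum with $W=e_1$, and every variable has a stratum. So property 1 of Section 4 holds, and $d\le q$.

*Outcomes.* On $\Theta$, $|W'\beta_0|$ and $|W'\beta_1|$ are at most $M=2(2^{k_1}+1)$. Put $\lambda=1/(4M+6)$. For each stratum and each $z,t\in\{0,1\}$, define a function $h_{zt}$ as follows. In a variable stratum,

$$h_{zt}(y)=y-\tfrac12+z\lambda(y^2-y).$$

In the stratum of the equation $w'b=c$, let $\mathbf 1$ be a vector of ones and set

$$h_{zt}(y)=[1+I(z=t)](y-y_t^\circ),\qquad y_1^\circ=c,\quad y_0^\circ=w'\mathbf 1-c .$$

On $[-M-1,M+1]$, these functions are bounded by a constant, and their derivatives are in $[1/2,2]$.

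Conditional on the stratum and on $(B,D)=(z,t)$, let the distribution function of $Y$ on that interval be

$$\tau+\kappa h_{zt}(y)/P(D=t\mid B=z).$$

The rational constant $\kappa>0$ is chosen so small that these values lie in $[\tau/2,(1+\tau)/2]$. Spread the remaining mass below and above the interval uniformly over the two adjacent unit intervals. Property 4 then holds for a large constant $K$. For $\theta\in\Theta$,

$$m_z:=P(Y\le X'\theta\mid S,B=z)-\tau=\kappa[h_{z0}(W'\beta_0)+h_{z1}(W'\beta_1)].$$

The quantity $\|\mu(\theta)\|^2$ is the average of $m_z^2$ over strata and $z$.

*A solution.* In case (i), let $b^*=(x^*,u^*)$ satisfy all equations (6.10). Set $\beta_1^*=b^*$ and $\beta_0^*=\mathbf 1-b^*$. Every $m_z$ vanishes at this point. It is therefore a solution in the interior of $\Theta$, and $\vartheta=2x_1^*-1$.

*Identification.* Take any $\theta\in\Theta$. Let $b=(x,u)$ be obtained by rounding each component of $\beta_1$ to the nearer of 0 and 1. Let $\mathcal E_r$ be the sum of the $m_z^2$ over block $r$. The average $\bar{\mathcal E}$ of the $\mathcal E_r$ is a constant multiple of $\|\mu(\theta)\|^2$.

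In the stratum of variable $j$, write $y_t=\beta_{tj}$ and $e=y_0+y_1-1$. Then

$$m_0=\kappa e,\qquad m_1=\kappa\{e+\lambda[2(y_1^2-y_1)+e(y_0-y_1)]\}.$$

Since $|y_1^2-y_1|\ge|y_1-b_j|/2$, every variable $j$ of block $r$ satisfies

(6.11) $\quad(\beta_{1j}-b_j)^2+(\beta_{0j}-1+b_j)^2\le C\mathcal E_r .$

In an equation stratum, $2m_1-m_0=3\kappa(w'\beta_1-c)$. Combining this with (6.11) gives $(w'b-c)^2\le C\mathcal E_r$. The left-hand side is an integer. Hence there is a constant $c_2>0$ such that $b$ satisfies all equations of block $r$ whenever $\mathcal E_r<c_2$. The fraction of blocks with $\mathcal E_r\ge c_2$ is at most $\bar{\mathcal E}/c_2$, so

$$v(x)\le\bar{\mathcal E}/c_2 .$$

In case (ii), this gives $\bar{\mathcal E}\ge c_1c_2$, and the design is in $\mathcal H_\emptyset$ for large $K$.

In case (i), it gives $\varrho(x,x^*)\le\bar{\mathcal E}/(c_1c_2)$. Consider a block with $\mathcal E_r<c_2$ whose constraint reads only variables at which $x=x^*$. Then $b=b^*$ on all variables of the block. By (6.11), $[X'(\theta-\theta^*)]^2\le C\mathcal E_r$ in each of its strata. The other blocks make up at most the fraction $C\bar{\mathcal E}$ of all blocks, and $[X'(\theta-\theta^*)]^2\le C$ in each of them. Averaging over blocks proves (4.2). Q.E.D.

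<u>Proof of Theorem 4.1</u>: Take $K$ from Lemma 6.5.

Part (i): For each value of $(S,B)$, $X'\theta$ takes at most two values. Each component of $\hat\mu$ therefore involves a class of sets whose dimension is bounded by an absolute constant. Since $EZ_j^2=1$, (6.1) gives

$$E\sup_\theta\|\hat\mu(\theta)-\mu(\theta)\|^2\le Cq/n .$$

A minimizer of $T_n$ satisfies $\|\mu(\hat\theta)\|\le2\sup_\theta\|\hat\mu(\theta)-\mu(\theta)\|$. The first claim follows from (4.2).

Because $\|Z\|^2=q$, Markov's inequality gives $\hat c_\alpha(\theta)\le q/\alpha$. On $\mathcal H_+$, every $\theta\in\Theta$ with $\vartheta=-1$ has $\|\theta-\theta^*\|_X^2\ge P(W=e_1)\ge1/K$, so $\|\mu(\theta)\|\ge1/K$. On $\mathcal H_\emptyset$, the last inequality holds throughout $\Theta$. In both cases, failure to reject requires

$$\sup_\theta\|\hat\mu(\theta)-\mu(\theta)\|\ge1/K-[q/(\alpha n)]^{1/2}.$$

This event has probability at most $Cq/n$.

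Part (ii): By repeating all blocks equally often, we may assume that $q$ is as large as the test requires. By simulating many independent samples, we can decide in polynomial time, with exponentially small error probability, whether the rejection probability is at most $\alpha$ or at least $\alpha'$.

Suppose that the test separates $\mathcal H_-$ from $\mathcal H_+$. Let $\phi$ have exactly one satisfying assignment. For each variable $y$ of $\phi$, apply Lemma 6.5 to $(\phi\wedge\neg y,\ \phi\wedge y)$. The design is in $\mathcal H_-$ or $\mathcal H_+$ according as $y$ is 0 or 1 in that assignment. The test therefore recovers the assignment, which can be verified. If $\phi$ is unsatisfiable, the verification always fails.

Suppose instead that the test separates $\mathcal H_-$ from $\mathcal H_\emptyset$. Apply Lemma 6.5 to $\phi$ and a fixed unsatisfiable formula. The design is in $\mathcal H_-$ if $\phi$ has exactly one satisfying assignment and in $\mathcal H_\emptyset$ if it has none.

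In either case, the theorem of Valiant and Vazirani gives NP = RP.

Part (iii): Use the last reduction, and replace $X$ by $(EXX')^{-1/2}X$. The reduction knows this matrix, and the Euclidean norm of the new parameter is $\|\cdot\|_X$. By (4.1) and properties 3 and 4, Assumption 1(i)-(ii) holds with a larger constant. On $\mathcal H_-$, the solution is regular with that constant.

Run the supposed algorithm with a small fixed $\varepsilon$. Project each listed point onto the image of $[-1,2]^d$, and evaluate $\|\mu\|$ there from the known design. The bound on the density gives $\|\mu(\theta)\|\le K\|\theta-\theta^*\|_X$ on $\mathcal H_-$. Hence, on $\mathcal H_-$, some value is at most $K\varepsilon$ with high probability. On $\mathcal H_\emptyset$, every value is at least $K^{-1/2}$. Taking $\varepsilon<K^{-3/2}/2$ separates the two cases, so NP = RP. Q.E.D.
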